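# Covert Quantum Learning: The Optimal Privacy Exponent for Quadratic Functions and Exponential Privacy for Random Simon Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen two results of Anand, Caro, Karchmer, and Mutreja on covert quantum learning.

The first concerns learning a uniformly random quadratic function from public measurements and $n^\alpha$ private quantum statistical queries of tolerance $n^{-\beta}/6$, where $\alpha>1$ and $\beta\ge0$. We lower the eavesdropper's guessing probability from $2^{-n}$ to $2^{-(\alpha+2\beta-1-o(1))n\log n}$ and prove that the leading constant is optimal.

The second concerns Simon's problem. Our learner withstands adversaries with unlimited quantum memory who tamper arbitrarily with the public queries but have no other access to the function. On uniformly random instances, for any fixed $\gamma\in(0,1)$, such an adversary finds the period with probability at most $2^{-(1-\gamma)n}$. It distinguishes periodic from injective functions with advantage at most $2^{-(1-\gamma)n/2}$. Both bounds include the runs in which the learner aborts. The learner uses $O(n^2)$ queries and polynomial time, or $O(n)$ queries and exponential-time classical decoding.

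## 1 Introduction

**Motivation.** A learner who obtains data through shared infrastructure exposes that data to whoever runs the infrastructure. Covert learning, introduced by Canetti and Karchmer [2], asks whether the learner can still keep its conclusions private. Anand, Caro, Karchmer, and Mutreja [1] showed that quantum learners can do so without computational assumptions, by combining a strong public oracle with a weak private one.

Their two theorems leave room for stronger privacy. For quadratic functions, only $n$ of the $n(n+1)/2$ coefficients stay hidden, and no matching limit is given. For Simon's problem, the adversary must be i.i.d. and ancilla-free, and the guarantee is that inverse-polynomial leakage is detected. (The full version of [1] also treats adversaries confined to one direction of the channel.) This leads to the question:

*How small can a learner make the chance that an unrestricted eavesdropper learns the answer?*

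We determine the exponent of this chance to leading order for quadratic functions. For random Simon instances, we bring the exponent arbitrarily close to that of blind guessing.

**Covert Quadratic Function Learning With Optimal Privacy.** Here the learner has public measurements on copies of the quantum example state of a quadratic function $f$, and private quantum statistical queries (QSQs) [3] to the same state. As in [1], we require:

1. **$\delta_c$-Completeness:** Every $f$ is identified with probability at least $1-\delta_c$.
2. **$\delta_p$-Covertness:** For uniformly random $f$, nobody who sees only the public measurements and their outcomes can guess $f$ with probability above $\delta_p$.

**Theorem 1:** *Let $n\ge2$ and $0<\tau\le1/6$.*

1. **Algorithm:** *For each $0\le k\le n$, there is a learner running in time $\mathrm{poly}(n,2^k)$ with*
$$\delta_c=2^{-n},\qquad \delta_p=2^{-(k+1)(n-k/2)}.$$
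*It makes at most $n(144\tau^22^k+2k+2)$ private QSQs of tolerance $\tau$. Publicly, it uses either $O(2^kn)$ two-copy measurements or one measurement on $O(n)$ copies.*
2. **Optimality:** *Every learner with $\delta_c\le1/n$ that makes $q\ge1$ private QSQs of tolerance $\tau$ satisfies*
$$\log\frac1{\delta_p}\le\frac n{n-1}\Big(nt+\frac{t(t+1)}2+7n+2\Big),\qquad t=\max\Big\{1,\Big\lceil\log\frac{q\ln(2qn)}{n\tau^2}\Big\rceil\Big\}.$$
*This holds for any number of public measurements, on any number of copies, interleaved adaptively with the QSQs.*

*In particular, for $q=n^\alpha$ and $\tau=n^{-\beta}/6$ with fixed $\alpha>1$ and $\beta\ge0$, the best achievable $\delta_p$ is $2^{-(\alpha+2\beta-1\pm o(1))n\log n}$.*

The case $k=0$ gives the guarantee $\delta_p=2^{-n}$ of [1]. Our algorithm withholds $k$ further rows of the coefficient matrix from the public measurements. For optimality, we show that $t$ copies of a quadratic phase state behave like $2^{t-1}$ pairwise uncorrelated copies. All the private answers together therefore carry only about as much information as $t$ copies.

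**Covert and Verifiable Simon's Algorithm Against General Adversaries.** A function $f:\{0,1\}^n\to\{0,1\}^n$ has *period* $s$ if $f(x)=f(x')$ holds exactly when $x+x'\in\{0,s\}$. Period $0$ means that $f$ is injective. Our learner outputs $s$, so it solves both the search and the decision version of Simon's problem [10]. A *general adversary* may apply arbitrary operations, using unlimited quantum memory, before and after every public oracle call (Section 2).

**Theorem 2:** *Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. There is a polynomial-time learner that uses $O(n^2)$ public quantum queries and $O(n^2)$ private uniformly random classical examples, with the following guarantees.*

1. **Completeness:** *For every $f$ with period $s$ and no adversary, it accepts and outputs $s$ with probability at least $1-2^{-n}$.*
2. **Soundness:** *For every such $f$ and every general adversary, it accepts with a wrong output with probability at most $2^{-n}$.*
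3. **Covertness:** *Let $s\ne0$ be uniform, and let $f$ be uniform among functions with period $s$. Every general adversary guesses $s$ with probability at most $2^{-(1-\gamma)n}$. Its average final state is within trace distance $2^{-(1-\gamma)n/2}$ of its average final state for a uniformly random injective $f$. Neither bound is conditioned on acceptance.*

*With exponential-time classical decoding, $O(n)$ queries and examples give the same guarantees. That version also succeeds with probability $1-2^{-\Omega(n)}$ when each round is independently corrupted with a sufficiently small constant probability. All constants depend only on $\gamma$.*

Compared with the Simon result of [1], Theorem 2 removes the restrictions on the adversary and makes the leakage exponentially small. It also protects the answer from an adversary who is willing to be caught. The private oracle is weaker, and the learner keeps no quantum memory between rounds. A total of $\Omega(n)$ queries is necessary even without an adversary [11].

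The covertness guarantee concerns the answer on a random instance. It does not hide individual values of $f$, and it is consistent with the worst-case impossibility result of [1].

The learner tests most rounds and stops when too many tests fail. To pass a test, the adversary must spend that round's oracle call on the points the learner chose. We show that a passed round therefore does not raise the degree of the adversary's state as a polynomial in the oracle, up to exponentially small error. The degree stays near $\gamma n/4$, which is too low to locate $s$.

**Related Work.** The public phase of Theorem 1 modifies Bell sampling [4]. Bell measurements on a subset of the qubits also appear in [5]. Lemma 1 is a quantum counterpart of the pairwise independent sampling used in proofs of the Goldreich–Levin theorem [6]. It is related to the symmetries of stabilizer tensor powers [7]. The predictor in Section 3.3 uses the matrix Bayes rule of Warmuth and Kuzmin [8], in the spirit of online state learning [9].

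Hidden test rounds are standard in verified blind computation [12]. Superposition tests on oracle channels appear in [13, 14], and our test resembles the two-amplitude checks of [15] used in [1]. Soundness for Simon's problem through state verification also appears in [16].

The principle that each correct output costs one quantum query is due to Boneh and Zhandry [17]. Our covertness proof uses the hybrid argument [18], oracle reprogramming [19], and the polynomial method [20] in the form developed by Koiran, Nesme, and Portier [11]. The new step is the degree bound in Lemma 4.

**Outlook.** We do not improve the Forrelation result of [1]. If one public query can address both Forrelation functions, an adversary can divert the first query to the one-query algorithm of [21] before any abort is possible. The case of separate oracles remains to be understood. It is also open whether $O(n)$ queries and polynomial time can be combined in Theorem 2. Our linear-query decoder faces noisy Simon samples, which are tied to learning parity with noise [22].

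## 2 Preliminaries

We write $\log$ for $\log_2$ and add bit strings modulo 2. A *quadratic function* is
$$f(x)=\sum_{i<j}B_{ij}x_ix_j+\sum_ic_ix_i,$$
where $B$ is a symmetric binary matrix with zero diagonal. Its phase state and example state are
$$|\psi_f\rangle=2^{-n/2}\sum_x(-1)^{f(x)}|x\rangle,\qquad |\psi_f^{\rm Ex}\rangle=2^{-n/2}\sum_x|x,f(x)\rangle=\frac{|+^n\rangle|+\rangle+|\psi_f\rangle|-\rangle}{\sqrt2}.\tag{1}$$

**Measurements and QSQs.** A QSQ is a Hermitian $M$ with $\|M\|\le1$. Its answer is any number within $\tau$ of $\mu_f(M)=\langle\psi_f^{\rm Ex}|M|\psi_f^{\rm Ex}\rangle$. Completeness and covertness must hold for every valid way of answering. A public measurement is a finite-outcome POVM on fresh copies of $|\psi_f^{\rm Ex}\rangle$.

**Quantum queries.** The public oracle in Theorem 2 is $O_f|x,y\rangle=|x,y+f(x)\rangle$, acting on registers $\mathsf{XY}$. In each round:

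1. The learner submits $\mathsf{XY}$.
2. The adversary applies any operation to $\mathsf{XY}$ and its memory.
3. The oracle acts once on $\mathsf{XY}$.
4. The adversary applies another operation and returns $\mathsf{XY}$.

In particular, the adversary may replace a query by one of its own. Rounds are sequential, and the oracle is not called after the learner stops. The adversary's initial state is independent of $f$. Its final state includes the stopping time and whether the learner accepted.

**Fact 1** ([23, Section 3.1]): *An algorithm making $q$ quantum queries distinguishes a uniformly random permutation of $\{0,1\}^n$ from a uniformly random function $\{0,1\}^n\to\{0,1\}^n$ with advantage $O(q^32^{-n})$.*

## 3 Covert Learning From Public Measurements and Private QSQs

### 3.1 The Algorithm

We prove item 1 of Theorem 1. Let $S=\{1,\dots,k\}$, and let $B'$ be the submatrix of $B$ on the indices outside $S$.

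**Public phase.** Take two example states. Measure both label qubits in the Hadamard basis, and the qubits in $S$ of both copies in the computational basis.

With probability $2^{-k-2}$, both labels are $|-\rangle$ and the outcomes on $S$ agree. The remaining qubits then hold two copies of a phase state whose quadratic part is $B'$. Apply transversal CNOTs and measure the second copy, obtaining a uniform $y$. The first copy is now proportional to $\sum_x(-1)^{x\cdot B'y}|x\rangle$, so measuring it in the Hadamard basis gives $B'y$. In every other case, measure the remaining qubits in the computational basis, which gives uniform bits.

Repeat this measurement $2^{k+4}n$ times. By a union bound over hyperplanes, the vectors $y$ fail to span with probability at most
$$2^n(1-2^{-k-3})^{2^{k+4}n}\le2^{-n}.$$
When they span, they determine $B'$. Alternatively, a single POVM on $32n$ copies can run the $k=0$ procedure and report only $B'$ or failure.

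**Private phase.** Suppose $g:\{0,1\}^n\to\{\pm1\}$ does not depend on $x_j$. By (1), the observable $\sum_xg(x)|x+e_j\rangle\langle x|\otimes|-\rangle\langle-|$ has expectation
$$\tfrac12(-1)^{c_j}\,\mathbb E_x\big[g(x)(-1)^{B_j\cdot x}\big],\tag{2}$$
where $B_j$ is row $j$ of $B$.

Process the rows $j\notin S$ first and the rows $j\in S$ afterwards. By symmetry of $B$, the unknown entries of the current row always lie in $J=S\setminus\{j\}$.

Take $I=\{i_1,\dots,i_r\}\subseteq J$ with $r$ even, and a vector $w$ that vanishes on $I\cup\{j\}$. Put
$$g(x)=(-1)^{w\cdot x+x_{i_1}x_{i_2}+\dots+x_{i_{r-1}}x_{i_r}}.$$
Then (2) has modulus $2^{-r/2}/2$ if $w$ agrees with $B_j$ outside $I$, and is zero otherwise. One QSQ distinguishes these cases whenever $2^{-r/2}\ge6\tau$.

Choose the largest even $r\le|J|$ with this property. Trying all possibilities on $J\setminus I$ takes $2^{|J|-r}\le144\tau^22^k+2$ queries. Then remove two indices from $I$ at a time, finding the two corresponding entries with four queries. Once $I$ is empty, the sign of (2) gives $c_j$. Summing over the rows gives the stated query bound.

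**Covertness.** The distribution of the public transcript depends only on $B'$. The other $n+k(n-k)+\binom k2=(k+1)(n-k/2)$ coefficients remain uniform given the transcript. ∎

### 3.2 Few Copies Act Like Exponentially Many

**Lemma 1:** *For each $n$-qubit observable $M$ and each $t\ge1$, there is an observable $\overline M$ on $t$ copies with the following property. For every quadratic $f$, its mean in $\psi_f^{\otimes t}$ is $\langle\psi_f|M|\psi_f\rangle$, and its variance is at most $2^{1-t}\|M\|^2$.*

*Proof.* For a set $v\subseteq[t]$ of odd size and $W=X^aZ^b$, let $\pi_v(W)$ apply $W$ to each copy in $v$. Extend $\pi_v$ linearly. Products and adjoints of the operators $X^aZ^b$ introduce only signs, and an odd power preserves a sign. So $\pi_v$ preserves products and adjoints.

Write $\Psi=\psi_f^{\otimes t}$ and $\langle W\rangle=\langle\psi_f|W|\psi_f\rangle$. Since $f(x)+f(x+a)$ is affine in $x$,
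$$\langle W\rangle=\mathbb E_x(-1)^{b\cdot x+f(x)+f(x+a)}\in\{0,\pm1\}.$$
Hence $\langle\Psi|\pi_v(W)|\Psi\rangle=\langle W\rangle^{|v|}=\langle W\rangle$. By linearity, $\pi_v(M)$ has mean $\langle M\rangle$ and second moment $\langle M^2\rangle$.

For distinct odd sets $v,v'$ and Pauli operators $W,W'$ of the above form, we claim that
$$\langle\Psi|\pi_v(W)\pi_{v'}(W')|\Psi\rangle=\langle W\rangle\langle W'\rangle.$$
Suppose there is an $i\in v'\setminus v$. If $\langle W'\rangle=0$, copy $i$ contributes a zero factor. Otherwise $W'\psi_f=\langle W'\rangle\psi_f$, so $\pi_{v'}(W')\Psi=\langle W'\rangle\Psi$, and the claim follows. If instead there is an $i\in v\setminus v'$, argue in the same way with $W$ acting on the bra.

By bilinearity, the $2^{t-1}$ observables $\pi_v(M)$ are pairwise uncorrelated. Let $\overline M$ be their average. ∎

Example states need a small classical supplement. Let $U=(u_1,\dots,u_t)$ consist of independent uniform $n$-bit strings.

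**Lemma 2:** *There are unit vectors $\chi_f$, depending on $(f,U)$, and observables $\widehat M$, depending on $(M,U)$, in dimension $D=2^{nt+t(t+1)/2}$, such that for every quadratic $f$ and every QSQ $M$,*
$$\mathbb E_U\big\|(\widehat M-\mu_f(M))\chi_f\big\|^2\le2^{2-t}.$$

*Proof.* By (1),
$$\mu_f(M)=c_M+\tfrac12\langle\psi_f|M'|\psi_f\rangle+\mathbb E_x\big[g(x)(-1)^{f(x)}\big].$$
Here $c_M$ does not depend on $f$, $M'=\langle-|M|-\rangle$, and $g(x)=2^{n/2}\operatorname{Re}\langle x,-|M|+^n,+\rangle$. Note that $\|M'\|\le1$ and $\mathbb E g^2\le1$.

The points $x_v=\sum_{i\in v}u_i$, for odd $v$, are uniform and pairwise independent. The average of $g(x_v)(-1)^{f(x_v)}$ therefore estimates the last term with mean squared error at most $2^{1-t}$.

The map $v\mapsto f(x_v)$ is a quadratic function of $t$ bits, so it has $t(t+1)/2$ coefficients. Let $\chi_f$ be $\psi_f^{\otimes t}$ together with a basis state recording these coefficients. Let $\Delta$ be the diagonal observable that computes the above average from them, and set
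$$\widehat M=c_M+\tfrac12\overline{M'}\otimes1+1\otimes\Delta.$$
For each $U$, the vector $\chi_f$ is an eigenvector of $1\otimes\Delta$ and $\overline{M'}$ is unbiased. So the two errors are orthogonal. Their squared norms sum to at most $\frac54\,2^{1-t}$ on average. ∎

### 3.3 Optimality

We prove item 2 of Theorem 1. We may assume that, whatever answers it receives, the learner makes exactly $q$ QSQs and a bounded number of public queries.

**Step 1: A noisy oracle.** Let $f$ be uniform. Answer the $i$-th QSQ by $y_i=\mu_f(M_i)+\xi_i$, where the $\xi_i$ are independent centered Gaussians of variance
$$\sigma^2=\frac{\tau^2}{2\ln(2qn)}.$$
The event $\mathcal E$ that all $|\xi_i|\le\tau$ has probability at least $1-1/n$.

Draw $U$ independently of everything else. Let $Z$ consist of $U$, the learner's coins, the answers $y_i$, and the public outcomes. Write $P$ for the law of $(f,Z)$. The learner errs with probability at most $2/n$, so Fano's inequality gives
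$$H_P(f\mid Z)\le n+2.\tag{3}$$

**Step 2: An oracle that does not know $f$.** Put $A_i=(y_i-\widehat M_i)^2/(2\sigma^2)$ and $H_i=A_1+\dots+A_i$, with $H_0=0$. Define
$$Q_i(y_i)=\frac1{\sqrt{2\pi\sigma^2}}\,\frac{\operatorname{tr}(e^{-H_{i-1}}e^{-A_i})}{\operatorname{tr}e^{-H_{i-1}}}.$$
Diagonalizing $\widehat M_i$ shows that $Q_i$ is a mixture of Gaussian densities. Let $Q$ be the law of $(f,Z)$ when $y_i$ is drawn from $Q_i$ and the rest of the experiment is unchanged.

The Golden–Thompson inequality gives $\operatorname{tr}e^{-H_i}\le\operatorname{tr}(e^{-H_{i-1}}e^{-A_i})$. Telescoping and then applying Jensen's inequality, we get
$$(2\pi\sigma^2)^{q/2}\prod_iQ_i(y_i)\ge\frac{\operatorname{tr}e^{-H_q}}D\ge\frac{e^{-\langle\chi_f|H_q|\chi_f\rangle}}D.$$
Therefore
$$\ln\frac{dP}{dQ}\le\ln D+\frac1{2\sigma^2}\sum_i\Big(\|(y_i-\widehat M_i)\chi_f\|^2-\xi_i^2\Big).$$

Under $P$, the noise $\xi_i$ is independent of $(f,U,M_i)$, and $U$ is independent of $(f,M_i)$. By Lemma 2, each summand has expectation at most $2^{2-t}$. Our choice of $t$ makes $q2^{2-t}/(2\sigma^2)\le4n$. In bits, this gives
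$$\mathrm{KL}(P\|Q)\le\log D+6n.\tag{4}$$

**Step 3: The eavesdropper.** Let $T$ be the public transcript. Let $L_f(T)$ be the product of the Born probabilities of its outcomes under $f$. The eavesdropper samples its guess from
$$G(f\mid T)=\frac{L_f(T)}{\sum_{f'}L_{f'}(T)}.$$

Under $Q$, the function $f$ enters the joint density only through $L_f(T)$. Thus $Q(f\mid Z)=G(f\mid T)$. The chain rule for relative entropy, together with (3) and (4), yields
$$\mathbb E_P\log\frac1{G(f\mid T)}\le\mathrm{KL}(P\|Q)+H_P(f\mid Z)\le\log D+7n+2=:\Gamma.$$

The integrand is nonnegative, so its expectation given $\mathcal E$ is at most $\Gamma n/(n-1)$. By Jensen's inequality, the guess is correct with probability at least $2^{-\Gamma n/(n-1)}$ given $\mathcal E$. Some fixed noise sequence in $\mathcal E$ achieves at least this probability, and it defines a valid QSQ oracle. This proves item 2.

Finally, let $q=n^\alpha$ and $\tau=n^{-\beta}/6$. Then $t=(\alpha+2\beta-1)\log n+O(\log\log n)$. For large $n$, the algorithm with $k=\lfloor\log(q/(288n\tau^2))\rfloor$ uses at most $q$ QSQs and attains the same leading term. ∎

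## 4 Covert Verifiable Learning From Public Quantum Queries

### 4.1 The Protocol

Set
$$p=2^{-2-8/\gamma},\qquad j=\lceil\gamma n/4\rceil.$$
The protocol has $N\le\mathrm{poly}(n)$ rounds and an abort threshold $\kappa\le j/2$. Each round is independently a data round with probability $p$, and a test round otherwise. Register $\mathsf Y$ is always sent in the state $|0^n\rangle$.

- **Data round.** Choose a uniform $w$ and send $H^{\otimes n}|w\rangle$ in $\mathsf X$. Measure the returned $\mathsf X$ in the Hadamard basis, obtaining $w'$. Record the sample $z=w+w'$.
- **Test round.** Draw private examples $(x,v)$ and $(x',v')$ of $f$, and a uniform bit $b$. Send $\phi$ in $\mathsf X$, and test the returned registers with the projector onto $\phi^{\rm out}$, where
$$|\phi\rangle=\frac{|x\rangle+(-1)^b|x'\rangle}{\sqrt2},\qquad|\phi^{\rm out}\rangle=\frac{|x,v\rangle+(-1)^b|x',v'\rangle}{\sqrt2}.$$
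If $x=x'$, use $|x\rangle$ and $|x,v\rangle$ instead.

The learner aborts as soon as more than $\kappa$ tests have failed. Otherwise it accepts after round $N$ and decodes its samples privately. The samples never affect the interaction or the decision to accept.

### 4.2 Completeness and Soundness

**Lemma 3:** *Fix $f$ with period $s$, and condition on the learner's record before some round. Let $\nu$ be the probability that a test in this round would fail. A sample $z$ taken in this round satisfies*
$$\Pr[z\cdot s=1]\le2\nu,\qquad\Pr[z\cdot u=1]\ge\tfrac14-2\nu\quad\text{for all }u\notin\{0,s\}.$$

*Proof.* After conditioning, the round is a channel from $\mathsf X$ to $\mathsf{XY}$ that does not depend on the round's type. Apply it to the second half of $|\Phi\rangle=2^{-n/2}\sum_x|x,x\rangle$, and call the result $\rho$. Put
$$|\Phi_f\rangle=2^{-n/2}\sum_x|x,x,f(x)\rangle,\qquad\varepsilon=1-\langle\Phi_f|\rho|\Phi_f\rangle.$$

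A test passes with probability $\operatorname{tr}[O_f(\Omega\otimes|0^n\rangle\langle0^n|)O_f\,\rho]$, where
$$\Omega=2^n\,\mathbb E\big[|\phi\rangle\langle\phi|^{\otimes2}\big]=\tfrac12|\Phi\rangle\langle\Phi|+\tfrac12\Pi_=+2^{-n}\Pi_{\ne}.$$
Here $\Pi_=$ projects onto the span of the vectors $|x,x\rangle$, and $\Pi_\ne$ onto the span of the vectors $|x,x'\rangle+|x',x\rangle$ with $x\ne x'$. To check the identity, note that for $x\ne x'$, averaging over $b$ gives one half of the projector onto the span of $|x,x\rangle+|x',x'\rangle$ and $|x,x'\rangle+|x',x\rangle$. It follows that $\Omega\le(1+|\Phi\rangle\langle\Phi|)/2$, and so $\varepsilon\le2\nu$.

In a data round, $\Pr[z\cdot u=1]$ is the expectation in $\rho$ of the projector $(1-X^u\otimes X^u\otimes1)/2$. For $u=s$, this projector annihilates $\Phi_f$, so the probability is at most $\varepsilon$. For $u\notin\{0,s\}$, its expectation in $\Phi_f$ is $1/2$, so the probability is at least $1/2-\sqrt\varepsilon\ge1/4-\varepsilon$. ∎

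**The polynomial-time decoder.** Take $\kappa=0$ and $2n$ blocks of $L=\lceil4(n+4)/p\rceil$ rounds each. For each block, compute the space of vectors orthogonal to all its samples. The block returns $u$ if this space is $\{0,u\}$, where $u=0$ is allowed. The learner outputs the most frequently returned value.

Call a block *bad* if it is completed without a failed test and does not return $s$. Condition on any history before the block. It can be bad in two ways.

- *Some sample has $z\cdot s=1$.* In each round this has probability at most $2p\nu$, while a failed test has probability $(1-p)\nu$. So such a sample precedes the first failed test with probability at most $2p/(1+p)\le1/16$.
- *Some $u\notin\{0,s\}$ is orthogonal to every sample.* For fixed $u$, each round gives a failed test or a sample with $z\cdot u=1$ with probability at least $(1-p)\nu+p(1/4-2\nu)\ge p/4$. So this case has probability at most $2^n(1-p/4)^L\le1/16$.

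Accepting with a wrong output requires at least $n$ bad blocks. This has probability at most $\binom{2n}n8^{-n}\le2^{-n}$. Without an adversary no test fails, so completeness follows too.

**The linear-query decoder.** Take $N=\lceil1024n/p^2\rceil$ and $\kappa=\lfloor j/2\rfloor$. Let $V_u$ count the samples with $z\cdot u=1$. Output a nonzero $u$ with $V_u<pN/8$ if one exists, and output $0$ otherwise.

For the analysis, extend an aborted run to $N$ rounds with honest rounds. Let $R$ be the number of failed tests, and put $\lambda=2p/(1-p)\le1$. By Lemma 3:

- The increments of $V_s-\lambda R$ have conditional mean at most $0$.
- For $u\notin\{0,s\}$, the increments of $V_u+\lambda R$ have conditional mean at least $p/4$.

All increments lie in $[-1,1]$. By the Azuma–Hoeffding inequality and a union bound, except with probability $2^ne^{-p^2N/512}\le2^{-n}$,
$$V_s\le\lambda R+\frac{pN}{16},\qquad V_u\ge\frac{3pN}{16}-\lambda R\quad\text{for all }u\notin\{0,s\}.$$
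On acceptance $R\le\kappa<pN/16$, so the output is $s$. This proves soundness and completeness.

Suppose now that rounds are independently corrupted with probability at most $\kappa/(2N)=\Omega(1)$. A Chernoff bound shows that the learner aborts with probability at most $e^{-\kappa/6}$. This proves the claim about noise.

### 4.3 Covertness

We first simplify the experiment in two ways.

**Silent tests.** In both types of round, the average state sent in $\mathsf X$ is maximally mixed. Nothing recorded in a data round affects later rounds. We may therefore replace each data round by a *silent test*, which is a test whose result the abort rule ignores. The adversary's final state is unchanged.

Call the resulting game $\mathsf{Real}(f)$. Say that a round is *lost* if its test fails, whether or not the test is silent.

**Independent labels.** For a subspace $K\le\mathbb F_2^n$, let $\mathcal D_K$ be the uniform distribution on functions $\{0,1\}^n\to\{0,1\}^n$ that are constant on cosets of $K$.

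A uniform function with period $s$ is a random permutation applied to a fixed representative of each coset of $\{0,s\}$. Replacing the permutation by a random function gives $\mathcal D_{\{0,s\}}$. The whole game makes at most $3N$ queries. By Fact 1, we may assume $f\sim\mathcal D_{\{0,s\}}$, changing every probability by $O(N^32^{-n})$.

We compare $\mathsf{Real}$ with a game in which the tested values are unrelated to the original function.

**The game $\mathsf{Fresh}(F)$.** Let $F_0=F$ be any function. In round $i$, choose uniform points $x_i,x_i'$ and fresh uniform values $v_i,v_i'$, taking $v_i'=v_i$ if the points coincide. Obtain $F_i$ from $F_{i-1}$ by overwriting the values at these two points only. Run the round with these examples and with the oracle $O_{F_i}$.

We purify the game. The adversary acts unitarily on an enlarged memory. All random choices, test results, and returned registers are kept in record registers. Rounds after an abort do nothing and are not lost.

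A *snapshot* $\Psi(F)$ is the resulting unit vector, either at the end of the game or just before a specified oracle call. Degrees refer to polynomials in the variables $\mathbf 1[F(x)=y]$.

**Lemma 4:** *For every snapshot there is a vector-valued polynomial $\widetilde\Psi$ of degree at most $j$ such that, for every $F$,*
$$\|\Psi(F)-\widetilde\Psi(F)\|\le\eta:=3N2^{-n/2}.$$

*Proof.* Round $i$ is an isometry $A_i$ of degree at most one. Let $P_i$ project the oracle's input register onto $\{x_i,x_i'\}$. Write
$$A_i=A_i^{\rm lost}+B_i+C_i,$$
where the three terms are defined as follows.

- $A_i^{\rm lost}$ is the branch in which the test fails.
- $B_i$ is the passing branch with $P_i$ inserted just before the oracle call, together with the trivial action after an abort.
- $C_i$ is the passing branch with $1-P_i$ inserted.

On the range of $P_i$, the oracle uses only the fresh values. Hence $B_i$ does not depend on $F$.

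On the range of $1-P_i$, the oracle does not use the fresh values. Fix the earlier records and $x_i,x_i',b_i$. In this branch, the vector presented to the test does not depend on $(v_i,v_i')$. For distinct points,
$$\mathbb E_{v,v'}|\phi^{\rm out}\rangle\langle\phi^{\rm out}|\le\mathbb E_{v,v'}\big[|x,v\rangle\langle x,v|+|x',v'\rangle\langle x',v'|\big]\le2^{-n}\,1.$$
The same final bound holds when the points coincide. Different records are orthogonal, so $\|C_i\|\le2^{-n/2}$.

Deleting every $C_i$ therefore moves the state by at most
$$(1+2^{-n/2})^N-1\le2N2^{-n/2}.$$
Let $\widetilde\Psi$ be the resulting vector, projected onto records with at most $j$ lost rounds. Each surviving term in the product of the operators $A_i^{\rm lost}+B_i$ contains at most $j$ factors that depend on $F$. The operations between the end of one round and the next oracle call do not depend on $F$. Thus $\widetilde\Psi$ has degree at most $j$.

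It remains to bound the effect of this projection on $\Psi$. Whether a test is silent is independent of the history and of that test's result. If more than $j$ rounds are lost, then at least $j-\kappa\ge j/2$ of the first $j$ lost rounds were silent. This has probability at most
$$2^jp^{j/2}=2^{-4j/\gamma}\le2^{-n}.$$
So the projection moves $\Psi$ by at most $2^{-n/2}$. The triangle inequality finishes the proof. ∎

Put $\zeta=4^j2^{-n}=O(2^{-(1-\gamma/2)n})$. For large $n$, we have $\eta^2\le\zeta\le1$. The next lemma applies the symmetrization over subspaces from [11].

**Lemma 5:** *Let $s\ne0$ be uniform and $F\sim\mathcal D_{\{0,s\}}$. Any measurement of a snapshot outputs $s$ with probability $O(\zeta)$. Any measurement distinguishes this case from $F\sim\mathcal D_{\{0\}}$ with advantage $O(\sqrt\zeta)$.*

*Proof.* For $\ell\in\{1,2,4,\dots,2^n\}$, let $K$ be a uniform subspace with $\ell$ elements, and let $F\sim\mathcal D_K$. For a guessing POVM $\{E_u\}$, or for a distinguishing effect $E$, define respectively
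$$\varphi(\ell)=\mathbb E\sum_{u\in K\setminus\{0\}}\langle\widetilde\Psi|E_u|\widetilde\Psi\rangle\qquad\text{or}\qquad\varphi(\ell)=\mathbb E\langle\widetilde\Psi|E|\widetilde\Psi\rangle.$$
Lemma 4 holds for every $F$, so $0\le\varphi(\ell)\le4$ at all these points.

We claim that $\varphi$ agrees with a polynomial in $\ell$ of degree at most $d=2j+1$. Consider a monomial involving at most $2j$ input points, possibly multiplied by $\mathbf1[u\in K]$. Let $W$ be the span of these points and $u$, so $\dim W\le d$. Given $K$, the expectation of the monomial depends only on $K\cap W$.

By Möbius inversion, any function of $K\cap W$ is a linear combination of the indicators $\mathbf1[W'\subseteq K]$ with $W'\le W$. The claim follows from
$$\Pr[W'\subseteq K]=\prod_{i=0}^{\dim W'-1}\frac{\ell-2^i}{2^n-2^i}.$$

For large $n$ we have $d\le n-1$. Interpolate $\varphi$ at the nodes $2^a$ with $n-d\le a\le n$. The Lagrange basis polynomials satisfy
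$$L_a(\ell)=L_a(0)\prod_{b\ne a}(1-\ell2^{-b}),$$
$$|L_a(0)|=\prod_{b<a}\frac1{2^{a-b}-1}\prod_{b>a}\frac1{1-2^{a-b}}\le4\prod_{i=1}^{a-n+d}\frac1{2^i-1}.$$
Thus $\sum_a|L_a(0)|\le10$. For $\ell\in\{1,2\}$, the product $\prod_{b\ne a}(1-\ell2^{-b})$ lies in $[1-2^{d-n+2},1]$. Consequently,
$$|\varphi(2)-\varphi(1)|\le40\cdot2^{d-n+2}=320\zeta.$$

For guessing, $\varphi(1)=0$, so the success probability on $\Psi$ is at most $2\varphi(2)+2\eta^2=O(\zeta)$. For distinguishing, the advantage on $\Psi$ is at most $320\zeta+O(\eta)=O(\sqrt\zeta)$. ∎

**Proof of covertness in Theorem 2.** Let $K=\{0,s\}$, where either $s=0$ or $s$ is uniform and nonzero. We couple the two games.

Draw $F\sim\mathcal D_K$ and all random choices of $\mathsf{Fresh}(F)$ in advance. Except with probability $4N^22^{-n}$, the $2N$ test points lie in distinct cosets of $K$. In that case, obtain $f$ from $F$ by writing $v_i$ on the whole coset $x_i+K$ and $v_i'$ on the whole coset $x_i'+K$, for every $i$. Otherwise set $f=F$. Given the test points, $f$ has law $\mathcal D_K$ in both cases. So $\mathsf{Real}(f)$, run with the same points and coins, has the correct distribution.

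When the cosets are distinct, the two games send the same states and apply the same tests. In round $i$, their oracles can differ only on the following two sets:

- the *future cosets* $x_l+K$ and $x_l'+K$ with $l>i$;
- if $s\ne0$, the *partners* $x_l+s$ and $x_l'+s$ with $l\le i$.

For fixed $F$ and fixed random choices, let $w_i$ be the squared amplitude that the $i$-th query in $\mathsf{Fresh}(F)$ places on these sets. Let $\delta$ be the Euclidean distance between the final vectors of the two games. Replacing the oracle calls one at a time gives $\delta\le2\sum_i\sqrt{w_i}$. Including the exceptional event, we obtain
$$\mathbb E\,\delta^2\le4N\sum_i\mathbb E\,w_i+16N^22^{-n}.\tag{5}$$

In $\mathsf{Fresh}(F)$, the state before call $i$ is independent of the later test points. The future cosets therefore contribute at most $4N2^{-n}$ to $\mathbb E\,w_i$.

To bound the contribution of the partners, measure the query input and add a uniformly chosen one of the $2i$ recorded test points. The result equals $s$ with probability at least $1/(2N)$ times the weight on the partners. This procedure is a measurement of a snapshot. By Lemma 5, the partners contribute $O(N\zeta)$ to $\mathbb E\,w_i$.

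Now (5) gives $\mathbb E\,\delta^2=O(N^3\zeta)$. Apply Lemma 5 to the final snapshot and restore the error from Fact 1. The adversary guesses $s$ with probability at most
$$O(\zeta)+2\,\mathbb E\,\delta^2+O(N^32^{-n})=O(N^3\zeta).$$
For both $s=0$ and random $s\neq0$, its average states in the two games are within trace distance $\mathbb E\,\delta$. Its distinguishing advantage is therefore $O(\sqrt{N^3\zeta})$.

Since $N$ is polynomial in $n$, we have $N^3\zeta=o(2^{-(1-\gamma)n})$. Both covertness bounds follow for large $n$, for either decoder. ∎
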